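# Linear Generators Suffice for Disconnected Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability measure with disconnected support can be generated from a uniform latent variable only by a discontinuous map. This has been offered as a reason why generative adversarial networks (GANs) benefit from deep generators. This paper asks how well such measures can be generated from one fixed $S$-dimensional linear space of maps. For $\beta$-smooth components with unknown $\alpha$-smooth boundaries in dimension $D$, we prove that the optimal Wasserstein error has the exact order $(S\log S)^{-r}$, where $r=\min\{(\beta+1)/D,\,(\alpha+1)/(D-1)\}$. ReLU networks of bounded depth with $S$ polynomially bounded weights cannot improve this order. For arbitrary measures on the cube, the order is $(S\log S)^{-1/D}$. Linearity does have a cost. If the coefficients must depend continuously on the target, even two-point measures force an error of $1/(2S+2)$, which two ReLU units avoid.

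## 1 INTRODUCTION

A GAN represents a probability measure as the image of a latent distribution under a generator. The paper *Understanding GANs via Generalization Analysis for Disconnected Support*, cited below as [UG], studies targets whose support has several components. It observes that their generators must jump, approximates those generators by ReLU networks with $S$ weights at the rate $S^{-\beta/D}$, and attributes the advantage of GANs to this approximation power.

The explanation is plausible, because linear spaces approximate functions with unknown jumps badly. A GAN, however, only has to approximate the *law* of a function, and the latent space can be rearranged without changing that law. This suggests a question: **does a disconnected support require a generator that is nonlinear in its parameters?**

Our answer has three parts.

1. We determine, up to constants, the best error of a fixed linear space of generators. We do so for piecewise smooth generators, for piecewise smooth densities, and for all measures on the cube (Theorem 1). In the setting of [UG], the order is $(S\log S)^{-(\beta+1)/D}$.
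2. We show that training all the weights of a bounded-depth ReLU network gives no better order, as long as the weights are polynomially bounded (Theorem 1).
3. We identify a real advantage of nonlinear generators: they can move mass between components continuously. For linear generators and thin components, we prove an obstruction with an asymptotically sharp constant (Proposition 1).

The supplementary material contains complete proofs.

## 2 PRELIMINARIES

### 2.1 NOTATION

Let $I=[0,1]$, and let $\lambda$ be Lebesgue measure on a unit cube. We write $F_\#\mu$ for a pushforward and $P_g=g_\#\lambda$. The vectors $e_1,\dots,e_D$ are the standard basis.

Fix a radius $\Lambda$. The Hölder ball $H^s(I^d)$ consists of the functions whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $\Lambda$, and whose $k$-th derivatives are $(s-k)$-Hölder with constant $\Lambda$. Constants $c,C>0$ depend only on the fixed parameters of a statement and may change between lines.

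### 2.2 APPROXIMATION ERROR OF GANS

A discriminator class $\mathcal F=-\mathcal F$ defines $d_{\mathcal F}(P,P')=\sup_{f\in\mathcal F}\int f\,d(P-P')$. All 1-Lipschitz functions give the Wasserstein distance $W_1$. The discriminators in [UG] are uniformly Lipschitz, so upper bounds in $W_1$ apply to them. We have

$$W_1(P_g,P_{g'})\le\|g-g'\|_{L^1}.\tag{1}$$

For a class $\mathcal P$ of targets and a class $\mathcal G$ of generators, put

$$\mathcal E(\mathcal P,\mathcal G)=\sup_{P\in\mathcal P}\inf_{g\in\mathcal G}W_1(P,P_g).$$

### 2.3 LINEAR AND DEEP GENERATORS

A *linear generator* is $g=\sum_{i\le S}\theta_i\phi_i$, where the maps $\phi_i\in L^1(I^D;\mathbb R^D)$ are chosen before the target. It is linear in $\theta$, and need not be linear in the latent variable. The *generator width* of $\mathcal P$ is

$$\mathsf w_S(\mathcal P)=\inf\{\mathcal E(\mathcal P,V):V\subset L^1(I^D;\mathbb R^D)\text{ linear},\ \dim V\le S\}.$$

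For comparison, $\Xi(S,B,L)$ denotes the ReLU networks $I^D\to\mathbb R^D$ with at most $L$ layers and at most $S$ nonzero parameters, each bounded by $B$.

## 3 LINEAR GENERATORS AND DISCONNECTED SUPPORTS

### 3.1 INTRODUCTION AND EXAMPLE

Consider $P_t=(1-t)\delta_0+t\delta_{e_1}$. Its obvious generator $\mathbf 1_{\{z_1\le t\}}e_1$ has a moving jump. Instead, cut from the latent cube fixed slabs of volumes $2^{-1},\dots,2^{-S}$, and send to $e_1$ the slabs selected by the binary digits of $t$. The error is at most $2^{-S}$, and no jump ever moves.

Rearrangement helps in a second way. Slabs of equal volume can be permuted, so pieces of the target with the same shape can be assigned to a prescribed group of slabs. One coefficient then draws that shape on the whole group. This produces the logarithmic gain.

### 3.2 MATHEMATICAL FORMULATION

Following [UG], let $\mathcal S_{\alpha,J}$ consist of the sets

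$$\Omega=\bigcap_{k=1}^J\{x\in I^D:\sigma_kx_{i_k}\le b_k(x_{-i_k})\},\qquad \sigma_k=\pm1,\quad b_k\in H^\alpha(I^{D-1}),\tag{2}$$

where $x_{-i}$ omits the $i$-th coordinate.

**Definition 1.** (Target Classes)
Let $D\ge2$, $\alpha\ge1$, $\beta>0$, and let $\Omega_1,\dots,\Omega_M$ range over $\mathcal S_{\alpha,J}$.

- $\mathcal P_{\rm gen}$ consists of the laws of $\sum_m\gamma_m\mathbf 1_{\Omega_m}$, where the $\Omega_m$ partition $I^D$ up to null sets and each $\gamma_m:I^D\to\mathbb R^D$ has coordinates in $H^{\beta+1}(I^D)$.
- $\mathcal P_{\rm den}$ consists of the probability measures with density $\sum_mp_m\mathbf 1_{\Omega_m}$, where $p_m\in H^\beta(I^D)$ is nonnegative on $\Omega_m$.

For $D\ge1$, $\mathcal P_{\rm all}$ consists of all probability measures on $I^D$.

Lemma 3 of [UG] treats the generators in the first class with $\alpha=2\beta$, and its Lemma 1 leads to the second class. We allow vanishing densities, degenerate maps, empty pieces and tangent boundaries.

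### 3.3 DIFFICULTY WITH CONTINUOUS SELECTION

Binary digits depend discontinuously on $t$. Any linear construction of comparable accuracy must be discontinuous as well.

**Proposition 1.** *(Cost of Continuity)*
*Let $\dim V\le S$, and let $t\mapsto g_t\in V$ be continuous on $[0,1]$. Let $P_t$ be probability measures on $I^D$ supported in $\{x_1\le\tau\}\cup\{x_1\ge1-\tau\}$, where $0\le\tau<1/2$. Let $\pi_t$ be the mass of the second set. Then*

$$\sup_tW_1(P_t,P_{g_t})\ge|\pi_1-\pi_0|\Big(\frac1{2S+2}-\tau\Big).$$

For the example of Section 3.1, the bound is $1/(2S+2)$. It is asymptotically sharp. Take $S$ equal slabs and move them from $0$ to $e_1$ one after another at constant speed. At $t=(i+\theta)/S$ with $\theta\in I$, the error is $2\theta(1-\theta)/S\le1/(2S)$.

In contrast, the two-unit network
$$g_t(z)=\big[(B(t-z_1))_+-(B(t-z_1)-1)_+\big]e_1$$
has parameters continuous in $t$ and error at most $1/(2B)$.

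The proposition also shows that no $S$-dimensional space approximates all the *maps* $\mathbf 1_{\{z_1\le t\}}e_1$ in $L^1$ better than $1/(2S+2)$. Indeed, interpolating best approximations on a fine grid of $t$ gives a continuous path. Approximating these maps and applying (1) therefore cannot give an exponent above one.

## 4 APPROXIMATION BY LINEAR GENERATORS

The first lemma makes the two ideas of Section 3.1 precise.

**Lemma 1.** *(Sorting the Latent Space)*
*Let $U$ be a finite-dimensional space of bounded measurable maps $I^D\to\mathbb R^D$, and let $\Psi$ be a set of $K$ bounded measurable maps. Let $n_0,\dots,n_q\ge0$ be integers with sum $T\ge1$. There is a linear space $V$ with*

$$\dim V\le T\dim U+(q+1)K(K\log T+1)$$

*that contains an exact generator of every probability measure of the form*

$$\sum_{j=0}^q2^{-j}\sum_{i=1}^{a_j}P_{v_{ij}+\psi_{ij}},\qquad a_j\le n_j,\quad v_{ij}\in U,\quad\psi_{ij}\in\Psi.\tag{3}$$

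Thus each term may choose among a power of $T$ shapes at no cost in the order of the dimension.

The second lemma handles zeros, corners and cusps. A semialgebraic function has *complexity* at most $\kappa$ if its graph is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$. The coefficients are unrestricted.

**Lemma 2.** *(Patches for Semialgebraic Measures)*
*Fix $d,E,\kappa$ and $\eta>0$. There are a constant $C$ and a finite set $\Phi$ of measurable functions $I^d\to I$ with the following property. Let $w:I^d\to I$ and $F:I^d\to[-1,1]^E$ be semialgebraic of complexity at most $\kappa$, and let $0<\delta\le1$. Then there are at most $C\delta^{-\eta}$ maps $v_i=\sum_{\phi\in\Phi}c_{i\phi}\phi$, with $c_{i\phi}\in\mathbb R^E$ and $|c_{i\phi}|\le C$, and weights $a_i\ge0$ summing to $\int w\,d\lambda$, such that*

$$W_1\Big(F_\#(w\lambda),\sum_ia_iP_{v_i}\Big)\le C\delta.$$

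We now state the main result.

**Theorem 1.** *(Generator Width)*
*Let $\mathcal P$ be $\mathcal P_{\rm gen}$ or $\mathcal P_{\rm den}$, with $M\ge2$, $J\ge D$ and $\Lambda\ge\Lambda_0(D,\alpha,\beta)$, and put*

$$r=\min\Big\{\frac{\beta+1}D,\ \frac{\alpha+1}{D-1}\Big\}.$$

*Alternatively, let $\mathcal P=\mathcal P_{\rm all}$ and $r=1/D$. Then, for all $S\ge2$,*

$$c\,(S\log S)^{-r}\le\mathsf w_S(\mathcal P)\le C\,(S\log S)^{-r}.\tag{4}$$

*The upper bound is attained by generators with $\|g\|_{L^\infty}\le C$. Moreover, for all $B,L\ge1$,*

$$\mathcal E\big(\mathcal P,\Xi(S,B,L)\big)\ge c\,\big(SL\log(SB)\big)^{-r}.\tag{5}$$

The conditions on $M,J,\Lambda$ are needed only for the lower bounds. For the first two classes, those bounds already hold for targets with two separated components and densities bounded below on them.

**Proof Outline**: Put $N\asymp S\log S$. We approximate densities and boundaries from below, which writes the target as a sum of *positive* semialgebraic pieces indexed by trees. Lemma 2 replaces the pieces by patches. At fine scales, we collect about $\log N$ nearby patches into one block, whose shape can be described with a small multiple of $\log N$ bits. This leaves $O(N/\log N)$ blocks with $O(N^{1/3})$ possible shapes, at an error of $O(N^{-r})$. Lemma 1 then supplies the linear space. The lower bounds follow from packing arguments. □

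**Corollary 1.** *(GANs with a Linear Generator)*
*Let $V$ attain the upper bound in (4), and let $\mathcal G=\{g\in V:\|g\|_{L^\infty}\le C\}$. Let $\mathcal F$ consist of $L_1$-Lipschitz functions. Let $P_n$ and $P_{g,m}$ be empirical measures of $P^*\in\mathcal P$ and $P_g$. Every minimizer $\hat g\in\mathcal G$ of $d_{\mathcal F}(P_n,P_{g,m})$ satisfies*

$$d_{\mathcal F}(P^*,P_{\hat g})\le CL_1(S\log S)^{-r}+2d_{\mathcal F}(P_n,P^*)+2\sup_{g\in\mathcal G}d_{\mathcal F}(P_{g,m},P_g).$$

This is the error decomposition of [UG] with a smaller approximation term. It follows from the triangle inequality and the minimality of $\hat g$.

**Remark 1.** (Smooth Features)
Each class is totally bounded in $W_1$, so finitely many elements of $V$ suffice for (4). A small $L^1$ perturbation of a basis therefore preserves the bound. In particular, the features can be polynomials, though we do not control their degrees.

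## 5 DISCUSSION

For bounded $L$ and $B\le S^{O(1)}$, the lower bound (5) has the same order as the upper bound (4). In this regime, approximation power per trained parameter does not explain an advantage of deep generators on disconnected supports. Proposition 1 does separate the two models. On $\mathcal P_{\rm gen}$, a continuous choice of linear coefficients has error at least $c/S$, however large $r$ is.

The results have limits. The width counts trained coefficients, and ignores the cost of evaluating features or finding coefficients. The bound (5) leaves room for networks of growing depth to do better. Proposition 1 concerns thin components, and we do not know whether a similar obstruction holds on $\mathcal P_{\rm den}$. We have not tracked the dependence of the constants on $M$.

### 5.1 RELATED WORKS

The closest work is [UG], which builds on Petersen & Voigtlaender (2018) and Imaizumi & Fukumizu (2019). Applied in $L^1$, the ReLU approximation of piecewise smooth maps gives the exponent $\min\{(\beta+1)/D,\alpha/(D-1)\}$ on $\mathcal P_{\rm gen}$. Theorem 1 replaces $\alpha$ by $\alpha+1$, gains a logarithm, and uses only a linear space.

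For arbitrary targets, Yang et al. (2022) obtain the order $S^{-1/D}$ with $S$ ReLU parameters. Perekrestenko et al. (2021) study quantized ReLU generators.

Baptista et al. (2023) analyze finite-dimensional classes of transport maps by approximating an exact map and applying stability bounds such as (1). Ehrlacher et al. (2020) and Antil et al. (2026) study Kolmogorov widths of quantile functions. These approaches fix a representative of each measure, whereas $\mathsf w_S$ optimizes over representatives. This matters even for $D=1$. By Theorem 1, some random vector in $\mathbb R^S$ has linear functionals whose laws approximate every law on $I$ within $C/(S\log S)$. The usual quantile discretization gives $1/S$.

Several of our tools have precedents. Saving a logarithm by reusing small patterns goes back to Lupanov (1956), and Yarotsky (2017) used it in ReLU networks whose connections depend on the target. Here, a permutation of the latent space replaces the choice of connections. Our tree coding resembles that of Cohen et al. (2001). Lemma 2 adapts the approximate parametrizations of Yomdin (2008) to measures. Proposition 1 adds a parity argument to the Borsuk–Ulam proof of the theorem of Hobby & Rice (1965). Continuity of parameter selection was introduced into width theory by DeVore et al. (1989).

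## 6 CONCLUSION

A fixed linear space generates measures with disconnected support at the exact order $(S\log S)^{-r}$. The unknown jumps of the generator are no obstacle, because only its law matters. For thin components, the price of linearity is that accurate coefficients must depend discontinuously on the target.

# Supplementary Materials

## A SOME ADDITIONAL INFORMATION

**A norm on measures.** For a compactly supported signed measure, put
$$\|\mu\|_*=\sup\Big\{\int f\,d\mu:\operatorname{Lip}(f)\le1,\ |f(0)|\le1\Big\}.$$
For positive measures of equal mass, $\|\mu-\nu\|_*=W_1(\mu,\nu)$. The *cost* of a modification is measured in this norm. Moving mass $a$ by distance $\rho$ costs at most $a\rho$. Deleting mass $a$ from a fixed bounded set costs at most $Ca$.

**Semialgebraic sets.** We call a set or function *tame* if it is semialgebraic with complexity bounded in terms of the fixed parameters. We use three standard facts (Bochnak et al., 1998).

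- An object defined from tame objects by a first-order formula of bounded length is tame.
- A tame subset of $\mathbb R$ is a union of boundedly many points and intervals.
- For each $k$, a semialgebraic function of one variable is $C^k$ outside a finite set.

**Entropy and packing.** A fixed ball of $s$-Hölder functions on $I^D$ has a sup-norm $\epsilon$-net of size at most $\exp(C\epsilon^{-D/s})$ for $\epsilon\le1$ (Kolmogorov & Tikhomirov, 1959). For $n\ge8$, the Varshamov–Gilbert bound gives at least $2^{n/8}$ words in $\{0,1\}^n$ at mutual Hamming distance at least $n/8$.

## B PROOFS

### B.1 PROOF OF PROPOSITION 1

For a unit vector $x\in\mathbb R^{S+1}$, put $t_0=0$ and $t_i=x_1^2+\dots+x_i^2$. The map

$$x\mapsto\sum_{i=1}^{S+1}\operatorname{sgn}(x_i)(g_{t_i}-g_{t_{i-1}})\in V$$

is odd. It is continuous because the $i$-th difference vanishes when $x_i=0$. By the Borsuk–Ulam theorem, it has a zero. At that zero, choose the sign $+1$ whenever $x_i=0$, and collect terms. This gives

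$$\sum_{i=0}^{S+1}c_ig_{t_i}=0,\qquad c_0,c_{S+1}\in\{\pm1\},\quad c_1,\dots,c_S\in\{0,\pm2\}.$$

Let $Z\sim\lambda$. Choose $Y_i\sim P_{t_i}$ optimally coupled with $g_{t_i}(Z)$, conditionally independently given $Z$. Then

$$\mathbb E\Big|\sum_ic_iY_i\Big|\le(2S+2)\sup_tW_1(P_t,P_{g_t}).$$

Let $\xi_i\in\{0,1\}$ be the integer nearest to the first coordinate of $Y_i$. The event $\xi_0\ne\xi_{S+1}$ has probability at least $|\pi_1-\pi_0|$. On this event, $\sum_ic_i\xi_i$ is odd, so $|\sum_ic_iY_i|\ge1-(2S+2)\tau$. The claim follows. □

### B.2 PROOF OF LEMMA 1

**Fixing the weights.** Call an integer sequence $(a_j)$ admissible if $0\le a_j\le n_j$ and $\sum_ja_j2^{-j}=1$. We may assume one exists. Let $t_j$ be the maximum of $\sum_{l\ge j}a_l2^{-l}$ over admissible sequences. Then $t_0=1$, $t_{q+1}=0$ and $0\le t_j-t_{j+1}\le n_j2^{-j}$.

Each tail equals one minus the corresponding head, so $t_j,t_{j+1}\in2^{-j}\mathbb Z$. Cut $(t_{j+1},t_j]$ into $m_j\le n_j$ dyadic intervals of length $2^{-j}$, called cells.

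Given (3), fill $(0,1]$ from left to right with intervals whose lengths are the weights, in increasing order. These intervals are dyadic, by the same divisibility of tails. Those shorter than $2^{-j}$ lie in $(0,t_{j+1}]$. Hence every cell lies inside one of the intervals. Splitting terms into identical copies, we may rewrite (3) with $a_j=m_j$ for all $j$.

**Fixing the groups.** For each $j$, divide the $m_j$ cells into groups as follows: while $R>0$ cells remain, put $\lceil R/K\rceil$ of them into the next group. After $i$ steps, at most $Te^{-i/K}$ cells remain. So there are at most $K\log T+1$ groups.

For any mixture, among $R$ unassigned terms of weight $2^{-j}$, at least $\lceil R/K\rceil$ share the same $\psi$. The terms can therefore be assigned to cells with $\psi$ constant on each group.

For each cell $\Delta$, identify the slab $\Delta\times I^{D-1}$ affinely with $I^D$. Let $V$ consist of the maps equal to $v_\Delta+\psi_G$ on that slab, where $v_\Delta\in U$, and $\psi_G\in\operatorname{span}\Psi$ depends only on the group $G\ni\Delta$. This space has the stated dimension and generates (3). □

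### B.3 PROOF OF LEMMA 2

It suffices to prove the estimate in $\|\cdot\|_*$ without requiring equal masses. The masses then differ by at most $C\delta$, and rescaling the weights costs another $C\delta$. If all weights vanish, use $v=0$.

We induct on $d$, for all $E,\kappa,\eta$ at once. For $d=0$ the measure is an atom. For $d\ge1$, write $x=(x',y)$ and fix an integer $k\ge\max\{2,4/\eta\}$. We may assume that $\delta$ is smaller than a fixed constant.

**Step 1: regular intervals.** Fix $x'$. Call $y\in(0,1)$ regular if the following hold on a neighborhood of $y$, with signs taken in $\{-,0,+\}$:

- $w(x',\cdot)$ and $F(x',\cdot)$ are $C^{k+1}$, and $w-\delta$ has constant sign.
- The $y$-derivatives of orders $1,\dots,k+1$ of each coordinate of $F$ have constant sign.
- If $w>\delta$, the same holds for $\log w$.

The derivatives of $\log w$ are tame, so regularity is a tame condition. There are finitely many irregular points, hence boundedly many. List them, with $0$ and $1$ and allowing repetitions, as tame functions $b_0(x')\le b_1(x')\le\cdots$.

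Suppose that $|f|\le A$ on an open interval and that $f',\dots,f^{(k+1)}$ have constant signs there. At distance $\Delta$ from the nearer endpoint,

$$|f^{(l)}(y)|\le CA\Delta^{-l},\qquad l\le k.\tag{6}$$

Indeed, $|f^{(l)}|$ is monotone, so it is at least $|f^{(l)}(y)|$ on an interval of length $\Delta/2$ adjacent to $y$. Integrating bounds $|f^{(l)}(y)|\Delta/2$ by twice the supremum of $|f^{(l-1)}|$ on that interval. Induction on $l$ gives (6).

**Step 2: subdivision.** Put $\rho=\delta^{1/k}/\log(1/\delta)$. Divide $[\delta,1-\delta]$ geometrically into at most $C\rho^{-1}\log(1/\delta)\le C\delta^{-2/k}$ intervals $[s,s']$ with $s'-s\le\rho\min\{s,1-s'\}$. For each such interval and each $\nu$, substitute

$$y=b_\nu+(b_{\nu+1}-b_\nu)\big(s+(s'-s)u\big),\qquad u\in I.$$

Keep only those $x'$ for which $b_\nu<b_{\nu+1}$ and $w>\delta$ on $(b_\nu,b_{\nu+1})$. In total, mass at most $3\delta$ is discarded.

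Let $\tilde F(x',u)=F(x',y)$ and $\tilde w(x',u)=w(x',y)\,\partial_uy$. Apply (6) to $F$ with $A=1$, and to $\log w$ with $A=\log(1/\delta)$. For $1\le l\le k$, this gives

$$|\partial_u^l\tilde F|+|\partial_u^l\log\tilde w|\le C\delta^{l/k}.$$

By the chain rule, $|\partial_u^l\tilde w|\le C\delta^{l/k}\tilde w$. Also, $\tilde w$ varies in $u$ by at most a constant factor. Taylor expansion at $u=0$ yields

$$\tilde F=\sum_{l<k}F_l(x')u^l+O(\delta),\qquad \tilde w=\sum_{l<k}w_l(x')u^l+O(\delta\tilde w).$$

The coefficients are tame and bounded, and $\sum_{l\ge1}|w_l|\le w_0$ for small $\delta$. On each piece, dropping the remainders costs at most $C\delta$ times its mass. The total cost is $C\delta$.

**Step 3: separating the last variable.** Write

$$\sum_{l<k}w_lu^l=\Big(w_0-\sum_{l\ge1}|w_l|\Big)+\sum_{l\ge1}(w_l)_+(1+u^l)+\sum_{l\ge1}(-w_l)_+(1-u^l).$$

This is a nonnegative combination of $2k-1$ fixed probability densities $\theta$ on $I$. Our approximation is therefore a sum of at most $n_1=\lceil C\delta^{-2/k}\rceil$ measures $\mathcal A_\theta\mu'$. Here
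$$\mu'=(F_0,\dots,F_{k-1})_\#(\omega\lambda)$$
for a bounded tame $\omega\ge0$ on $I^{d-1}$, with all functions extended by zero. The measure $\mathcal A_\theta\mu'$ is the image of $\mu'\otimes\theta(u)du$ under $(c_0,\dots,c_{k-1},u)\mapsto\sum_lc_lu^l$. The operator $\mathcal A_\theta$ has norm at most $\sqrt k$ for $\|\cdot\|_*$.

After constant rescalings, apply the induction hypothesis to each $\mu'$, with target dimension $kE$, exponent $\eta/4$ and accuracy $\delta/n_1$. The total cost is $C\delta$.

The operator $\mathcal A_\theta$ sends the law of $(v_0,\dots,v_{k-1})$ to the law of $\sum_lv_l(z')\Theta(z_d)^l$, where $\Theta$ is the quantile function of $\theta$. These maps are bounded combinations of finitely many fixed functions. Their number is at most

$$Cn_1(n_1/\delta)^{\eta/4}\le C\delta^{-2/k-(1+2/k)\eta/4}\le C\delta^{-\eta}.\qquad\square$$

### B.4 COMPRESSION OF LAYERED MEASURES

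Below, Lemma 2 is used with $d=E=D$ and finitely many values of $\eta$. Let $\Phi$ be the union of the resulting sets and the monomials of degree at most $\beta+1$, with $\beta=0$ for $\mathcal P_{\rm all}$. Let $U$ be the span of $\Phi$ with coefficients in $\mathbb R^D$. A *patch* is a measure $aP_v$ with $a\ge0$ and $v\in U$.

Let $N$ be large. All constants are independent of $N$. Call a family of measures, supported in a ball of radius $C$, *cheap* if there are a set $\Psi\ni0$ of bounded maps and integers $n_0,\dots,n_q$, common to the family, such that:

- $|\Psi|\le CN^{1/3}$, $q\le C\log N$ and $\sum_jn_j\le CN/\log N$.
- Every member is a sum of at most $CN/\log^2N$ patches and, for each $j$, at most $n_j$ *blocks* $2^{-j}P_{v+\psi}$, with $v\in U$ and $\psi\in\Psi$.

Sums of boundedly many cheap families are cheap.

Let $d\ge1$ be an integer and $a\ge0$. Consider the rooted tree in which every node has $2^d$ children, and let $\mathcal T_j$ be its $j$-th generation. A measure is *$(d,a)$-layered* if it equals $\sum_{j\ge0}\sum_{Q\in\mathcal T_j}\mu_Q$, where

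$$\mu_Q=A2^{-j(d+a)}\,(y_Q+A2^{-j}F_Q)_\#(w_Q\lambda).$$

Here $A$ is a fixed constant, and $w_Q:I^D\to I$ and $F_Q:I^D\to[-1,1]^D$ are tame. The *anchors* $y_Q$ satisfy $|y_{\rm root}|\le A$ and $|y_Q-y_{{\rm parent}(Q)}|\le A2^{-j}$.

**Lemma 3.** *(Compression)*
*Put $j_*=\lfloor d^{-1}\log_2N\rfloor$. Consider the $(d,a)$-layered measures, requiring $\mu_Q=0$ beyond generation $j_*$ if $a=0$. There is a cheap family that approximates each of them within $CN^{-(a+1)/d}$ by a measure of equal mass.*

*Proof.* Rounding the anchors and enlarging $A$, we may assume $y_Q\in2^{-j}\mathbb Z^D$ for $Q\in\mathcal T_j$. Put $h=2^{-j_*}$, and call $\ell=j_*-j$ the *height* of generation $j$.

If $a>0$, the descendants of $Q\in\mathcal T_{j_*}$ carry mass at most $Ch^{d+a}$, within distance $Ch$ of $y_Q$. Collapse this mass to an atom at $y_Q$. The total cost is $Ch^{a+1}$.

**Step 1: patches.** At height $\ell$, apply Lemma 2 with $\delta_\ell=2^{-(a+2)\ell}$ and $\eta=1/(2a+4)$. Each $\mu_Q$ becomes at most $C2^{\ell/2}$ patches with maps $y_Q+2^{-j}v$. Round the coefficients of $v$ to multiples of $\delta_\ell$, so that $C(\ell+1)$ bits specify $v$. The cost at this height is at most
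$$C2^{-j(a+1)}\delta_\ell=Ch^{a+1}2^{-\ell}.$$
We regard an atom at $y_Q$ as one more patch, with $v=0$.

Put $\ell_0=\lceil4\log_2\log N\rceil$. Even with an atom at every node, the heights $\ell\ge\ell_0$ contain at most
$$C\sum_{\ell\ge\ell_0}N2^{-\ell d+\ell/2}\le CN/\log^2N$$
patches. We keep these and turn the others into blocks.

**Step 2: weights.** Let $u_\ell$ be the largest power of two not exceeding $h^{d+a}2^{-\ell}$. Process the heights $\ell=0,\dots,\ell_0-1$ in order. Round every patch weight down to a multiple of $u_\ell$, and move the removed mass to the atom at the parent's anchor.

Each node receives mass at most $Ch^{d+a}$. The cost at height $\ell$ is at most

$$C\,(h^{-d}2^{-\ell d})\,(2^{\ell/2}u_\ell)\,(h2^\ell)\le Ch^{a+1}2^{-\ell/2}.$$

All costs so far sum to $Ch^{a+1}\le CN^{-(a+1)/d}$. The remaining steps are exact.

Each rounded weight is $u_\ell$ times an integer with at most $C(\ell+1)$ binary digits. Number the patches at each node, and split them by patch number and binary digit. Height $\ell$ then consists of at most $C2^{\ell/2}(\ell+1)$ *sheets*. A sheet has at most one patch per node, and all its patches have the same prescribed power of two as their weight.

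**Step 3: groups.** Fix a sheet in generation $j$, at height $\ell<\ell_0$. Let $k=2^{sd}$ be the largest number of this form with $k\le c_0\log N/(\ell+1)$, where $c_0$ is chosen in Step 4. For large $N$, we have $s\ge0$ and $j\ge s+sd$.

For $t=0,1,\dots,sd$, visit every node $R$ of generation $j-s-t$. From the ungrouped patches of the sheet below $R$, form as many groups of size $k2^{-t}$ as possible.

At step $0$, a node forms at most one group. After step $t$, fewer than $k2^{-t}$ patches remain below each visited node, so at the next step a node forms fewer than $2^{d+1}$ groups. The last step uses groups of size one and leaves nothing.

Step $t$ therefore forms at most $C2^{(j-s-t)d}$ groups. Summed over steps, sheets and heights, these bounds give

$$\frac{CN}{\log N}\sum_{\ell\ge0}2^{-\ell d+\ell/2}(\ell+1)^2\le\frac{CN}{\log N}.$$

The mass of a group is a power of two in $[N^{-C},1]$, determined by the sheet and $t$. Hence the numbers $n_j$ in the definition of a cheap family can be chosen independently of the measure.

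**Step 4: shapes.** Take a group formed at $R$ in step $t$, and consider the subtree joining $R$ to its members. Its first $s+1$ generations have at most $2k$ nodes in total. Each of the other $t$ generations has at most $k2^{-t}$ nodes. So the subtree has at most $3k$ nodes.

For each node, record which children belong to the subtree. For each node $Q\ne R$, of generation $i$, also record the bounded integer vector $2^i(y_Q-y_{{\rm parent}(Q)})$. For each member, record its map $v$.

These data take at most $C_1k(\ell+1)\le C_1c_0\log N$ bits, with $C_1$ independent of $c_0$. Together with $\ell$ and $t$, they determine the normalized law of the group translated by $-y_R$. For small $c_0$, there are at most $N^{1/4}$ such laws for each pair $(\ell,t)$, and at most $N^{1/3}$ in total.

Each such law is a finite mixture of patches, so it equals $P_\psi$ for a bounded map $\psi$. Let $\Psi$ consist of these maps and $0$. Since the constant $y_R$ belongs to $U$, every group is a block. □

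### B.5 PROOF OF THEOREM 1: UPPER BOUND

We claim that $\mathcal P$ is approximated within $CN^{-r}$ by a cheap family of probability measures. We first show that this suffices.

Enlarge $q$ so that $2^{-q}\le N^{-r-1}$. Round the weights of the $CN/\log^2N$ patches down to multiples of $2^{-q}$, and put the removed mass at the origin. This mass is also a multiple of $2^{-q}$, and the cost is at most $CN^{-r}$. Expanding the weights in binary adds $O(N/\log^2N)$ blocks for each $j$.

Lemma 1 now gives a space of dimension at most
$$CN/\log N+CN^{2/3}\log^2N\le CN/\log N.$$
For large $S$, take $N=\lfloor cS\log S\rfloor$ with $c$ small. For bounded $S$, take $V=\{0\}$. The generators are uniformly bounded because their laws lie in a fixed ball.

It remains to prove the claim. Every approximation below preserves mass.

**Approximation from below.** Each $f\in H^s(I^d)$ has approximations $f_0\le f_1\le\dots\le f$ with $f-f_j\le C2^{-js}$, where $f_j$ is a polynomial of degree less than $s$ on each dyadic cube of side $2^{-j}$. To construct them, take Taylor polynomials with error at most $C_12^{-js}$ and subtract $C_1C_22^{-js}$, where $(C_2+1)2^{-s}\le C_2-1$.

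**Boundary layers.** Let $\Omega$ be as in (2). Replace each $b_k$ by its approximation $b_{k,j}$ to obtain $\Omega^j$, and put $\Omega^{-1}=\emptyset$. These sets increase to $\Omega$ up to a null set.

For $j\ge1$, a point of $\Omega^j\setminus\Omega^{j-1}$ satisfies $b_{k,j-1}<\sigma_kx_{i_k}\le b_{k,j}$ for some $k$. Assign it to the least such $k$ and to the dyadic cube $R\subset I^{D-1}$ of side $2^{-j}$ containing $x_{-i_k}$. This partitions the difference into sets $E_{k,R}$. For $j=0$, assign all of $\Omega^0$ to $k=1$.

Let $x_{k,R}$ be the point of the $k$-th boundary graph above the center of $R$, projected onto $I^D$. Since $b_k$ is Lipschitz, both $E_{k,R}$ and $x_{k,{\rm parent}(R)}$ lie within $C2^{-j}$ of $x_{k,R}$. In particular, $E_{k,R}$ involves boundedly many polynomial pieces and is tame.

For $j\ge1$, the set $E_{k,R}$ lies in the image of $I^D$ under the substitution

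$$x_{-i_k}={\rm corner}(R)+2^{-j}u',\qquad\sigma_kx_{i_k}=b_{k,j}(x_{-i_k})-C2^{-j\alpha}u_D.$$

This is an injective polynomial map with constant absolute Jacobian $C2^{-j(D-1+\alpha)}$. Changing variables gives the following statement.

$(*)$ Let $\gamma$ be bounded and Lipschitz, with fixed constants. On each $E_{k,R}$, take a tame function $0\le w_R\le C$ and a tame map $G_R$ with $|G_R-\gamma|\le C2^{-j}$. Then, for each $k$, the measure $\sum_R(G_R)_\#(w_R\mathbf 1_{E_{k,R}}\lambda)$ is $(D-1,\alpha)$-layered, with anchors $\gamma(x_{k,R})$.

**The class $\mathcal P_{\rm den}$.** Consider one term $p\mathbf 1_\Omega$. Let $\bar p_j$ be the positive part of the $j$-th approximation of $p$ from below, and put $\bar p_{-1}=0$. Telescoping gives, almost everywhere,

$$p\mathbf 1_\Omega=\sum_{j\ge0}(\bar p_j-\bar p_{j-1})\mathbf 1_{\Omega^j}+\sum_{j\ge0}\bar p_{j-1}\mathbf 1_{\Omega^j\setminus\Omega^{j-1}}.$$

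On each dyadic cube of side $2^{-j}$, the $j$-th term of the first sum is tame and lies in $[0,C2^{-j\beta}]$. The first sum is therefore $(D,\beta)$-layered, with the cube centers as anchors. By $(*)$ with $G_R=\gamma={\rm id}$, the second is a sum of $J$ measures that are $(D-1,\alpha)$-layered. Lemma 3 proves the claim.

**The class $\mathcal P_{\rm gen}$.** Put $i=\lfloor D^{-1}\log_2N\rfloor$ and $h=2^{-i}$. Let $H$ be the largest power of two with $(H/h)^D\le c_0\log N$. Let $\Gamma$ be the union of the dyadic $H$-cubes whose closures meet one of the $MJ$ boundary graphs. There are at most $CH^{1-D}$ such cubes. We split the latent space into three parts.

*(a) Outside $\Gamma$.* Each remaining $H$-cube $R$ lies in one $\Omega_m$. With $z_R$ its lower corner, Taylor's formula gives
$$\gamma_m(z_R+Hz)=v_R(z)+H^{\beta+1}f_R(z),$$
where $v_R\in U$ and the coordinates of $f_R$ lie in a fixed $(\beta+1)$-Hölder ball.

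Replace $f_R$ by an element of a fixed $(h/H)^{\beta+1}$-net. For small $c_0$, the net has at most $\exp(C(H/h)^D)\le N^{1/3}$ elements. At a cost of $Ch^{\beta+1}$, we obtain at most $H^{-D}\le CN/\log N$ blocks of weight $H^D$.

*(b) The sets $\Omega_m^i\cap\Gamma$.* The set $\Gamma$ contains at most $CHh^{-D}\le CN^{1-1/(2D)}$ dyadic $h$-cubes. On each, replace $\gamma_m$ by its Taylor polynomial, at a total cost of $Ch^{\beta+1}$.

The indicator of $\Omega_m^i$ is tame on each cube. Rescale the cube and apply Lemma 2 with $\delta=N^{-r}$ and $\eta=1/(4Dr)$. This costs $Ch^DN^{-r}$ per cube and gives at most $CN^{1-1/(4D)}$ patches in total.

*(c) The sets $(\Omega_m^j\setminus\Omega_m^{j-1})\cap\Gamma$ for $j>i$.* On each tame set $E_{k,R}\cap\Gamma$, replace $\gamma_m$ by its Taylor polynomial at $x_{k,R}$. The pointwise error is at most $C2^{-j(\beta+1)}\le C\min\{2^{-j},h^{\beta+1}\}$. By $(*)$, the result is a sum of at most $MJ$ measures that are $(D-1,\alpha)$-layered, so Lemma 3 applies.

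Adding the three parts proves the claim.

**The class $\mathcal P_{\rm all}$.** Let $\chi:I\to I^D$ be a surjective $1/D$-Hölder Hilbert curve, or the identity if $D=1$. Using the Borel right inverse $x\mapsto\min\chi^{-1}(x)$, write $P=\chi_\#\nu$.

The quantile function $G$ of $(\nu+\lambda)/2$ is 2-Lipschitz, and $\nu\le2G_\#\lambda$. Hence $P=(\chi\circ G)_\#(w\lambda)$ for some measurable $0\le w\le2$.

Use the tree of $2^D$-adic intervals, and anchor each interval at the value of $\chi\circ G$ at its left endpoint. The anchor increments in generation $j$ are at most $C2^{-j}$. Collapse the mass of each interval of generation $j_*$ to its anchor. This costs $CN^{-1/D}$ and gives a $(D,0)$-layered measure to which Lemma 3 applies. □

### B.6 PROOF OF THEOREM 1: LOWER BOUNDS

We first show that, for large $N$, the class $\mathcal P$ contains at least $e^N$ measures at mutual distance at least $cN^{-r}$.

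Let $h$ be a small power of two. For a function $\varphi$ and a dyadic $h$-cube $R$ with lower corner $x_R$, write $\varphi_R(x)=\varphi((x-x_R)/h)$. Let $\omega=(\omega_R)$ be a binary word, and write $|\omega-\omega'|$ for Hamming distance. Put $\tau_1(x)=x/3$ and $\tau_2(x)=x/3+\frac23e_D$.

**Interior perturbations.** Fix $0\ne\varphi\in C_c^\infty((0,1)^D)$, and let
$$T_\omega(x)=x+c_0h^{\beta+1}\sum_R\omega_R\varphi_R(x)e_1.$$
For small $c_0$, this is a diffeomorphism of $I^D$ whose inverse has uniformly bounded $(\beta+1)$-Hölder norm. The law $\nu_\omega$ of $T_\omega^{-1}$ has density $1+c_0h^\beta\sum_R\omega_R(\partial_1\varphi)_R$.

Push $\nu_\omega$ forward by $\tau_1$ on $\{x_D\le1/2\}$ and by $\tau_2$ elsewhere. Since $T_\omega$ preserves $x_D$, the resulting measure $P_\omega$ belongs to $\mathcal P_{\rm gen}\cap\mathcal P_{\rm den}$.

Test against $h\sum_R(\omega_R-\omega'_R)(\partial_1\varphi)_R$, transported to the two components and extended by zero. Its Lipschitz constant is bounded, so

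$$W_1(P_\omega,P_{\omega'})\ge ch^{\beta+1+D}|\omega-\omega'|.$$

For $\mathcal P_{\rm all}$, use the measures $\nu_\omega$ themselves with $\beta=0$.

**Boundary perturbations.** Fix $0\ne\varphi\in C_c^\infty((0,1)^{D-1})$, and put $b_\omega=\frac12+c_0h^\alpha\sum_R\omega_R\varphi_R$. Let $P_\omega$ be the law of the map equal to $\tau_1$ on $\{z_D\le b_\omega(z_{-D})\}$ and to $\tau_2$ elsewhere. It is uniform on two separated sets, each defined by $D$ inequalities of the form (2). Hence it belongs to $\mathcal P_{\rm gen}\cap\mathcal P_{\rm den}$.

Test against $h\,\zeta(x_D)\sum_R(\omega_R-\omega'_R)\varphi_R(3x_{-D})$, where $\zeta$ is a fixed Lipschitz function equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. This gives

$$W_1(P_\omega,P_{\omega'})\ge ch^{\alpha+1+(D-1)}|\omega-\omega'|.$$

Choose the family that attains the minimum defining $r$, with the number of cubes a sufficiently large constant multiple of $N$. The Varshamov–Gilbert bound gives the required packing.

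**Counting generators.** Suppose that $\mathcal E(\mathcal P,\mathcal G)$ is less than one third of the separation. By (1), $\mathcal G$ contains at least $e^N$ maps at mutual $L^1$ distance at least $cN^{-r}$. Their norms are bounded, because $\|g\|_{L^1}=W_1(P_g,\delta_0)$.

If $\mathcal G$ is a linear space of dimension at most $S$, comparison of volumes gives $e^N\le(CN^r)^S$. This fails for $N=\lceil C_1S\log S\rceil$ with $C_1$ large, which proves the lower bound in (4).

For $\mathcal G=\Xi(S,B,L)$, we use the standard covering argument (cf. Schmidt-Hieber, 2020). After inactive units are removed, each hidden layer has width at most $S$. There are then at most $L(CLS^2)^S$ sparsity patterns. For a fixed pattern, induction over the layers shows that changing each parameter by at most $\epsilon$ changes the output by at most $(CSB)^L\epsilon$. Discretizing the parameters gives

$$N\le CS\big(L\log(SB)+\log N\big).$$

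This fails for $N=\lceil C_1SL\log(SB)\rceil$ with $C_1$ large, which proves (5). □
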